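\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Characterization of Termination for Linear-Constraint Loops\\ over Finitely Generated Dense Subrings of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-constraint loop is one conjunction of linear inequalities, strict or weak, between the current and the next values of its variables. Termination from all initial states was recently shown to be undecidable for such loops over the integers. We show that the integers are an isolated case: for loops with rational coefficients, termination is decidable over every other finitely generated subring of $\R$. When such a ring consists of algebraic numbers, the problem is coNP-complete, even with coefficients in its fraction field. This covers the binary fractions, the decimal fractions, and the ring of integers of every real number field other than $\Q$. The procedure comes from a necessary and sufficient condition for termination, stated in terms of growth rates, generalized eigenspaces and their Galois conjugates. Finally, over a completely integrally closed subring other than $\Z$, we show that termination of loops with rational coefficients is Turing equivalent to recognizing the algebraic numbers of the ring.
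\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a loop terminates depends on the numbers that its variables can hold. Rebiha, Moura and Matringe \cite{RMM} studied this dependence for programs
$$\textsf{while}\ (f(x)>0)\ \{x:=Ax\}.$$
They proved that such a program terminates over $\R$ exactly when $f$ vanishes on the generalized eigenspace of every positive eigenvalue of $A$. They also exhibited a program that terminates over $\Q$ but not over $\Z[\sqrt2]$, and showed that, for algebraic data, inputs from the ring of integers of a suitable number field are enough to detect real nontermination.

Program analyzers usually meet a larger class of loops. After abstraction, the body of a loop is a relation and need not be an assignment. One obtains a \emph{linear-constraint loop}, in which any step from $x$ to $x'$ is allowed that satisfies a given conjunction of linear inequalities \cite{BGOW}. Termination of these loops has recently been settled in the three classical domains. With weak inequalities, it is decidable over $\R$ \cite{KOW}, coNP-complete over $\R$ and $\Q$ \cite{ZZG}, and undecidable over $\Z$ \cite{ZZG,Kar}.

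These results do not cover the rings of integers considered in \cite{RMM}. Nor do they cover $\Z[1/2]$ and $\Z[1/10]$, the values of binary and decimal floating-point variables of unbounded precision. Such rings are dense, like $\Q$, but they have nontrivial divisibility, like $\Z$. The loop $x>0\wedge x'<x$ terminates over $\Z$ and not over $\Z[1/2]$. The loop $x>0\wedge 3x'=x$ terminates over $\Z[1/2]$ and not over $\Q$. A loop over $\Z[\sqrt2]$ is an integer loop with twice as many variables and irrational coefficients. One might therefore expect undecidability to spread from $\Z$ to all infinite finitely generated rings, as it does for Hilbert's tenth problem \cite{KP}. For subrings of $\R$ we prove the opposite.

The contributions of the paper are the following.
\begin{description}
\item[\it Preliminary result:] If a real linear recurrence system has a solution on which finitely many linear forms stay positive, then it has an exponential-polynomial solution, with positive rates and small degree, on which they are eventually positive (Theorem~\ref{thm:regular}). Runs of this kind already underlie the real case in \cite{KOW}. We give a short proof of the strict version that we need.
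\item[\it Main contributions:]\mbox{}

\textit{(i)} We characterize termination over every \emph{admissible} subring $R\neq\Z$ of $\R$, for loops with rational coefficients (Theorem~\ref{thm:main}). All finitely generated subrings and all subfields are admissible. The condition consists of finitely many linear programs and one finite linear system over $R$.

\textit{(ii)} We deduce that termination of these loops is decidable over each finitely generated subring $R\ne\Z$ of $\R$ (Theorem~\ref{thm:decide}). With \cite{ZZG,Kar}, this makes $\Z$ the only finitely generated real ring with an undecidable termination problem. If $R\ne\Z$ is finitely generated and consists of algebraic numbers, the problem is coNP-complete, and the coefficients may lie in the fraction field of $R$ (Theorem~\ref{thm:conp}).

\textit{(iii)} For loops with rational coefficients and a completely integrally closed $R\ne\Z$, termination over $R$ is Turing equivalent to membership in $R\cap\Qb$ (Theorem~\ref{thm:degree}). We also extend the test domains of \cite{RMM} to constraint loops (Theorem~\ref{thm:test}).
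\end{description}

Section~\ref{sec:prelim} fixes the model and puts loops in a normal form. Section~\ref{sec:term} proves the characterization, and Section~\ref{sec:example} illustrates it. Section~\ref{sec:algo} turns it into a decision procedure. Section~\ref{sec:domains} compares different rings. Earlier work is discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Linear Algebra, Rings and Linear-Constraint Loops}\label{sec:prelim}

Throughout, $R$ is a subring of $\R$ containing $1$. We write $F$ for its fraction field and $\Rb$ for its integral closure in $F$. If $R\ne\Z$, then $R$ contains an element of $(0,1)$ and all its powers, so $R$ is dense in $\R$. A \emph{number ring} is a finitely generated ring of real algebraic numbers.

\begin{df}
Let $R^*$ be the ring of all $a\in F$ for which there is a nonzero $c\in R$ with $ca^t\in R$ for all $t\ge0$. The ring $R$ is \emph{completely integrally closed} if $R^*=R$. We call $R$ \emph{admissible} if $R^*$ is a finitely generated $R$-module, and we then write $g$ for its least number of generators.
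\end{df}

We always have $\Rb\subset R^*$, with equality if $R$ is Noetherian or admissible. Finitely generated rings are admissible, by the finiteness of their integral closure \cite[\S31]{Mat}. Completely integrally closed rings are admissible with $g=1$. They include all subfields of $\R$. They also include all integrally closed rings of real algebraic numbers, since such a ring meets each number field inside $F$ in a Dedekind domain or a field.

Loops have coefficients in a field $k$, which comes with a subring $R_0\subset R$. We allow two settings:
$$(k,R_0)=(\Q,\Z)\ \text{ for any } R,\qquad\text{or}\qquad (k,R_0)=(F,R)\ \text{ for a number ring } R.$$
In statements about algorithms, $R$ and $k$ are fixed, and elements of $k$ are written in a fixed basis over $\Q$. A subscript such as $V_\R$ denotes extension of scalars.

\begin{df}
A \emph{linear-constraint loop} $P$ in $\nu$ variables is a finite conjunction of inequalities
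$$a\cdot x+a'\cdot x'+b>0\qquad\text{or}\qquad a\cdot x+a'\cdot x'+b\ge0,$$
with $a,a'\in k^\nu$ and $b\in k$. An \emph{$R$-run} is a sequence $(x_t)_{t\ge0}$ in $R^\nu$ such that every pair $(x_t,x_{t+1})$ satisfies $P$. The loop \emph{terminates over $R$} if it has no $R$-run.
\end{df}

Note that all states of a run must lie in $R^\nu$, and not only the first one.

It is convenient to separate equations from inequalities. Given a subspace $\cL\subset k^n\times k^n$, a \emph{path} of length $j$ is a sequence $x_0,\dots,x_j$ in $\C^n$ whose consecutive pairs lie in $\cL_\C$. A \emph{solution} is an infinite path. We speak of real solutions, $R$-paths, and so on, according to where the entries lie. The shift $(\sigma u)_t=u_{t+1}$ maps solutions to solutions.

\begin{df}
A \emph{system} $\cS$ consists of a subspace $\cL\subset k^n\times k^n$ and linear forms $f_1,\dots,f_m$ on $k^n$, called guards, with two properties. The two projections of $\cL$ have the same image $D$, and the form $\ell=f_1$ satisfies $\ell(x')=\ell(x)$ on $\cL$.

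An \emph{$R$-execution} of $\cS$ is an $R$-solution $u$ with $\ell(u_0)=1$ and $f_i(u_t)>0$ for all $i$ and $t$. A \emph{weak $R$-execution} is an $R$-solution with $\ell(u_0)=1$ on which every guard is always nonnegative and infinitely often positive.
\end{df}

\begin{prop}\label{prop:normal}
From a loop $P$ and a set $J$ of its weak inequalities one can compute, in polynomial time, a system $\cS_J$ with the following properties. If $P$ has an $R$-run, then some $\cS_J$ has a weak $R$-execution. If some $\cS_J$ has an $R$-execution, then $P$ has an $R$-run.
\end{prop}

\begin{proof}
Take states $(x,y,z)\in k^n$ with $n=2\nu+1$. Each inequality of $P$ gives a linear form $a\cdot x+a'\cdot y+bz$. Relate $(x,y,z)$ to $(x',y',z')$ when $x'=y$, $z'=z$, and the forms from $J$ vanish on both states. The guards are $\ell=z$ and the remaining forms.

Let $D_j$ be the space of middle states of paths of length $2j$. Then $D_{j+1}$ consists of the states of $D_j$ with a successor and a predecessor in $D_j$. So the sequence is stationary from $j=n$. Restricting the relation to $D=D_n$ gives the system $\cS_J$.

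Given an $R$-run, let $J$ be the set of inequalities that are tight at all large times. A tail of the sequence $(x_t,x_{t+1},1)$ is then a weak $R$-execution of $\cS_J$. Conversely, the first components of an $R$-execution form an $R$-run.
\end{proof}

Every system has a deterministic quotient. This is the usual passage from a linear system to its autonomous part \cite{Wil}.

\begin{lem}\label{lem:quotient}
Let $\cC\subset D$ be the space of states that can be reached from $0$, let $E=D/\cC$, and let $\pi:D\to E$ be the projection. There is an invertible linear map $A$ of $E$ with $\pi x'=A\pi x$ for all $(x,x')\in\cL$. Every state of $\cC$ can be reached from $0$, and can reach $0$, by paths of length $n$. The form $\ell$ factors through $E$.
\end{lem}

\begin{proof}
The spaces of states reached from $0$ in $j$ steps increase with $j$, and each determines the next. So they equal $\cC$ from $j=n$ on. Successors of states of $\cC$ lie in $\cC$, so $\pi x'$ depends only on $\pi x$. The resulting map $A$ is defined on all of $E$ and is onto, because both projections of $\cL$ equal $D$. Hence $A$ is invertible.

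If $x$ can reach $0$, then $A^j\pi x=0$ for some $j$, so $x\in\cC$. The same argument for the reversed relation shows that every state of $\cC$ can reach $0$, and can do so in $n$ steps. Finally, $\ell$ is constant along paths, so it vanishes on $\cC$.
\end{proof}

Gaussian elimination computes $\pi$ and $A$ in polynomial time. It also gives a matrix over $k$ that sends each $x\in\cC$ to a path of length $n$ from $x$ to $0$. Let $c_0\ge2$ be an integer of polynomial bit length whose product with this matrix has entries in $R_0$. We put
$$t_0=n\,[k:\Q]\,\lceil\log_2c_0\rceil,\qquad N=n(2n+1).$$
Both numbers are polynomially bounded in the size of $\cS$.

\section{Linear-Constraint Loop Termination}\label{sec:term}

We first study real solutions. We then use the result, in a larger auxiliary system, to characterize termination over a ring.

\subsection{Positive Solutions and Positive Rates}

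A sequence is \emph{regular of degree at most $d$} if it is a finite sum $\sum_\lambda p_\lambda(t)\lambda^t$, where the \emph{rates} $\lambda$ are distinct positive reals and the $p_\lambda$ are real polynomial vectors of degree at most $d$. The sequences $t^j\lambda^t$ are linearly independent. So if a regular sequence satisfies a homogeneous linear recurrence, then each of its summands does.

\begin{thm}\label{thm:regular}
Let $B,B'$ be real matrices of the same size with $n$ columns, and let $f_1,\dots,f_m$ be linear forms on $\R^n$. Suppose that the recurrence
\begin{equation}\label{eq:rec}
Bu_t+B'u_{t+1}=0\qquad(t\ge0)
\end{equation}
has a real solution $u$ with $f_i(u_t)>0$ for all $i$ and $t$. Then it has a regular solution of degree at most $n$ on which every $f_i$ is eventually positive.
\end{thm}

The proof needs two lemmas. In both, $m\ge1$ and we write
$$s_i(t)=f_i(u_t),\qquad \lambda=\limsup_{t\to\infty}\Big(\sum_i s_i(t)\Big)^{1/t}\in[0,\infty].$$
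A positive sequence $s$ is \emph{$\rho$-summable} if $\sum_t s(t)\rho^{-t}<\infty$. By convention, every sequence is $\infty$-summable. When $0<\lambda<\infty$, replacing $u_t$ by $\lambda^{-t}u_t$ and $B'$ by $\lambda B'$ reduces both lemmas to $\lambda=1$.

\begin{lem}\label{lem:pole}
Suppose that $0<\lambda<\infty$ and that the set $I$ of indices for which $s_i$ is not $\lambda$-summable is nonempty. Then \eqref{eq:rec} has a real solution $p(t)\lambda^t$, with $\deg p\le n$, such that $f_i(p)$ has a positive leading coefficient for $i\in I$ and is zero for $i\notin I$.
\end{lem}

\begin{proof}
Assume $\lambda=1$. The series $S_i(Z)=\sum_t s_i(t)Z^t$ converge for $|Z|<1$. The formal series $y=\sum_t u_tZ^t$ satisfies
$$(ZB+B')y=B'u_0,\qquad f_i(y)=S_i(Z)\quad(1\le i\le m).$$
The matrix of this linear system has entries in $\R[Z]$. Choose a polynomial basis of its left kernel over $\R(Z)$. This basis annihilates the right-hand side, and it specializes to a basis of the left kernel at all but finitely many values of $Z$. Hence the system has a solution $y\in\R^n$ for every real $Z<1$ close to $1$.

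For such $Z$, maximize $L$ over the pairs $(y,L)\in\R^{n+1}$ that satisfy
$$(ZB+B')y=B'u_0,\quad L\le\frac1{1-Z},\quad f_i(y)\ge L\ \ (i\in I),\quad 0\le f_i(y)\le S_i(1)\ \ (i\notin I).$$
This linear program is feasible and bounded, and its value tends to $+\infty$ as $Z\to1$. An optimal point is obtained by setting some unknowns to zero and solving a nonsingular square subsystem of the constraints as equations. One such choice works along a sequence $Z_j\uparrow1$. Cramer's rule then gives $Y\in\R(Z)^n$ with a pole of order at most $n+1$ at $1$, because the determinant has degree at most $n$ and the right-hand side has at most a simple pole. The equation $(ZB+B')Y=B'u_0$ holds at every $Z_j$, hence identically. Moreover $f_i(Y(Z_j))$ tends to $+\infty$ for $i\in I$ and is bounded for $i\notin I$.

Let $Y^-$ be the polar part of $Y$ at $1$. Then $Y^-=\sum_{t\ge0}p(t)Z^t$ for a polynomial vector $p$ of degree at most $n$. Since $f_i(Y^-)$ is the polar part of $f_i(Y)$, the polynomials $f_i(p)$ are as required. The rational vector $(ZB+B')Y^-$ has no pole at $1$, has no other finite pole, and is bounded at infinity. So it is constant, which says that $p$ satisfies \eqref{eq:rec}.
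\end{proof}

In the next lemma, \emph{near $\lambda$} means small and positive if $\lambda=0$, large if $\lambda=\infty$, and slightly smaller than $\lambda$ otherwise.

\begin{lem}\label{lem:eigen}
Suppose that $\lambda=0$, or that $\lambda>0$ and all the $s_i$ are $\lambda$-summable. Then there is a nonempty set $I$ such that, for every $\mu$ near $\lambda$, the recurrence \eqref{eq:rec} has a real solution $v\mu^t$ with $f_i(v)>0$ for $i\in I$ and $f_i(v)=0$ for $i\notin I$.
\end{lem}

\begin{proof}
Order the field $\R(X)$ by the sign that a function takes near $\lambda$, and consider the subspace
$$\{(f_1(v),\dots,f_m(v)) : v\in\R(X)^n,\ (B+XB')v=0\}.$$
If it contains a nonzero nonnegative vector, we evaluate at $X=\mu$ and are done. Otherwise Stiemke's theorem of the alternative, which holds over any ordered field, gives positive $h_1,\dots,h_m\in\R(X)$ and a row $w$ over $\R(X)$ with $\sum_i h_if_i=w\,(B+XB')$. After multiplication by a square, the $h_i$ and $w$ are polynomial. Therefore
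\begin{equation}\label{eq:relation}
\sum_i h_i(\sigma)s_i=0.
\end{equation}
We derive a contradiction in each case. Let $e\ge1$ bound the degrees of the $h_i$. The letter $C$ denotes constants greater than $1$.

\emph{Case $\lambda=\infty$.} Each $h_i$ has a positive leading coefficient, in some degree $e_i$. For $s(t)=\sum_i s_i(t+e_i)$, relation \eqref{eq:relation} gives $s(t)\le C\max_{1\le r\le e}s(t-r)$ when $t\ge e$. So $s$ grows at most exponentially, a contradiction.

\emph{Case $\lambda=0$.} The lowest nonzero coefficient of $h_i$, in some degree $e_i$, is positive. Now $s(t)=\sum_i s_i(t+e_i)$ satisfies $0<s(t)\le C\max_{1\le r\le e}s(t+r)$. So $\limsup s(t)^{1/t}\ge1/C$, a contradiction.

\emph{Case $\lambda=1$.} Write $h_i=(1-X)^{e_i}g_i$ with $g_i(1)>0$. Suppose that some $e_i$ is positive. For every index with $e_i=0$, replace $s_i$ by its tail $s_i^*(t)=\sum_{r\ge t}s_i(r)$. For every other index, lower $e_i$ by one. The new left side of \eqref{eq:relation} is killed by $1-\sigma$ and tends to zero, so it vanishes. Summing it over $t<M$ gives
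$$\sum_{i\text{ replaced}}g_i(1)\sum_{t<M}s_i^*(t)=O(1),$$
since the tails are bounded and the other sequences are summable. So the tails are summable too.

Repeating this step, we reach a relation $\sum_i g_i(\sigma)\tilde s_i=0$ with summable sequences $\tilde s_i\ge s_i$. Put $\rho(M)=\sum_i\sum_{t\ge M}\tilde s_i(t)$. Summing the relation over $t\ge M$ gives $\rho(M)\le C(\rho(M)-\rho(M+e))$. Hence $\rho$ decays exponentially, and so do all the $s_i$. This contradicts $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We prove a stronger statement by induction on $m$: if all the $s_i$ are $\Lambda$-summable, where $0<\Lambda\le\infty$, then the rates can be taken smaller than $\Lambda$. For $m=0$, take the zero solution. For $m\ge1$ we have $\lambda\le\Lambda$, and one of the two lemmas applies.

If Lemma~\ref{lem:pole} applies, then $\lambda<\Lambda$. Apply the induction hypothesis to the forms outside $I$ with the bound $\lambda$, and add $p(t)\lambda^t$ to the result.

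If Lemma~\ref{lem:eigen} applies and $\lambda>0$, apply the induction hypothesis to the forms outside $I$ with the bound $\lambda$. Then choose $\mu$ near $\lambda$ and above all the rates obtained, and add $v\mu^t$. If $\lambda=0$, first choose $\mu<\Lambda$ near $0$, then apply the induction hypothesis with the bound $\mu$, and add $v\mu^t$.

In each case the new term dominates on the forms in $I$ and vanishes on the others.
\end{proof}

\subsection{Necessity and Sufficiency for Termination over a Ring}

We return to a system $\cS$, with its map $A$ on $E$. A \emph{profile} $\Pi$ assigns to each guard $f_i$ a real rate $\lambda_i>0$ and a degree $d_i\in\{0,\dots,N\}$. It is a guess that $f_i$ behaves like $t^{d_i}\lambda_i^t$.

For a complex eigenvalue $\mu$ of $A$, let $W_\mu(\Pi)\subset E_\C$ be the space of vectors $\pi q(0)$, where $q\in\C[t]^n$ has degree at most $N$, the sequence $q(t)\mu^t$ is a solution, and
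\begin{equation}\label{eq:dominated}
f_i(q(t))\,\mu^t=O(t^{d_i}\lambda_i^t)\qquad(1\le i\le m).
\end{equation}
Condition \eqref{eq:dominated} says that $f_i(q)=0$ if $\lambda_i<|\mu|$, and $\deg f_i(q)\le d_i$ if $\lambda_i=|\mu|$. So $W_\mu(\Pi)$ is defined over $k(\mu)$. It is $A$-stable, because the conditions are invariant under the shift. It lies in the generalized eigenspace of $\mu$, because $A^t\pi q(0)=\pi q(t)\mu^t$.

\begin{df}
We write $V(\Pi,R)$ for the largest $A$-stable $F$-subspace $V$ of $E_F$ such that $V_\C\subset\bigoplus_\mu W_\mu(\Pi)$ and all the eigenvalues of $A$ on $V$ are integral over $R$.
\end{df}

A largest such subspace exists, since the conditions are preserved by sums. With Proposition~\ref{prop:normal}, the next theorem characterizes termination over $R$: a loop terminates if and only if condition (3) fails for every $\cS_J$.

\begin{thm}\label{thm:main}
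Let $R\ne\Z$ be admissible, let $\cS$ be a system, and put $T=gn+t_0$. The following are equivalent.
\begin{enumerate}
\item[(1)] $\cS$ has a weak $R$-execution.
\item[(2)] $\cS$ has an $R$-execution.
\item[(3)] There is a profile $\Pi$ for which, with $V=V(\Pi,R)$, both conditions below hold.
\begin{enumerate}
\item[(a)] For each $\lambda\in\{\lambda_1,\dots,\lambda_m\}$ there is a real solution $p_\lambda(t)\lambda^t$ with $\deg p_\lambda\le N$ and $\pi p_\lambda(0)\in V_\R$, such that $f_i(p_\lambda)=0$ when $\lambda_i<\lambda$, and $f_i(p_\lambda)$ has degree $d_i$ and a positive leading coefficient when $\lambda_i=\lambda$.
\item[(b)] There is an $R$-path $x_0,\dots,x_T$ with $\ell(x_0)=1$ and $\pi x_0\in V$.
\end{enumerate}
\end{enumerate}
\end{thm}

Condition (a) has real unknowns, and condition (b) has no inequalities. We need three lemmas. The first shows that, over a dense ring, the nondeterministic part of a solution can be rounded with any prescribed sequence of precisions.

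\begin{lem}\label{lem:approx}
Let $R\neq\Z$. Let $\xi$ be an $R$-solution and $u$ a real solution with $\pi u_0=\pi\xi_0$. For any positive numbers $\varepsilon_0,\varepsilon_1,\dots$ there is an $R$-solution $\eta$ with $\pi\eta_0=\pi\xi_0$ and $\|\eta_t-u_t\|<\varepsilon_t$ for all $t$.
\end{lem}

\begin{proof}
Choose a basis $(b^j)$ of the space of successors of $0$. By Lemma~\ref{lem:quotient}, each $b^j$ is the value at time $0$ of a two-sided solution $\beta^j$ over $k$ that vanishes for $t<0$ and for $t\ge n$. After scaling, $\beta^j$ has entries in $R$. All its values lie in $\cC$.

The solution $v=u-\xi$ starts in $\cC_\R$, so it extends to a two-sided solution that vanishes for $t\le-n$. If a solution vanishes before time $r$, then its value at time $r$ is a combination of the $b^j$. Subtracting translates of the $\beta^j$, one time after another, we obtain real numbers $a_{rj}$ with
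$$v_t=\sum_{r>-n}\sum_j a_{rj}\,\beta^j_{t-r}.$$
Each $a_{rj}$ affects at most $n$ times $t$, and each time involves at most $n^2$ of the $a_{rj}$. By density we can choose $a'_{rj}\in R$ so close to $a_{rj}$ that $\eta_t=\xi_t+\sum_{r,j}a'_{rj}\beta^j_{t-r}$ meets all the bounds.
\end{proof}

The second lemma is a form of Fatou's lemma on integral recurrences; compare \cite{Cha}.

\begin{lem}\label{lem:integral}
Let $R$ be admissible.
\begin{enumerate}
\item[(i)] If $\xi$ is an $R$-solution, then the eigenvalues of $A$ on the $F$-span of the $\pi\xi_t$ are integral over $R$.
\item[(ii)] If the eigenvalues of $A$ on an $A$-stable subspace $V\subset E_F$ are integral over $R$, then $\chi(A)V=0$ for some monic $\chi\in R[X]$ of degree $gn$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\psi\in F[X]$ be the minimal polynomial of the vector $\pi\xi_0$, and let $d$ be its degree. The coordinates of $\pi\xi_t$ in the basis $\pi\xi_0,\dots,\pi\xi_{d-1}$ are the coefficients of $X^t$ modulo $\psi$. They are fixed $F$-linear functions of $\xi_t\in R^n$, so they all lie in $c^{-1}R$ for one nonzero $c\in R$. Hence all powers of a root $\mu$ of $\psi$ lie in $c^{-1}\sum_{r<d}R\mu^r$.

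The ring generated over $R$ by all the roots is therefore contained in a finitely generated $R$-submodule of $\C$. Applying an $F$-linear projection $\C\to F$, we see that the elements of this ring that lie in $F$ have a common denominator. So the coefficients of $\psi$ lie in $R^*=\Rb$, and its roots are integral over $R$.

(ii) The characteristic polynomial $\psi$ of $A$ on $V$ lies in $R^*[X]$. The $R$-module $R^*[X]/(\psi)$ can be generated by $gn$ elements. The Cayley--Hamilton theorem, applied to multiplication by $X$, gives a monic multiple of $\psi$ in $R[X]$ of degree $gn$.
\end{proof}

The third lemma reduces the infinitely many divisibility conditions along a solution to polynomially many.

\begin{lem}\label{lem:extend}
Let $\chi\in R[X]$ be monic of degree $d\ge1$. If $x_0,\dots,x_{d+t_0}$ is an $R$-path with $\chi(A)\pi x_0=0$, then there is an $R$-solution starting at $x_0$.
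\end{lem}

\begin{proof}
We first claim that the initial state of an $R$-path of length $t_0$ in $\cC_\R$ starts an $R$-solution. Let $Y_j$ be the group of states of $\cC\cap R_0^n$ that start an $R_0$-path of length $j$. These groups decrease, and $Y_{j+1}$ consists of the states of $Y_0$ with a successor in $Y_j$. So the sequence is stationary after its first repetition. By the choice of $c_0$, every $Y_j$ contains $c_0Y_0$. The group $Y_0$ is torsion-free of rank at most $n[k:\Q]$, so $c_0Y_0$ has index at most $2^{t_0}$. It follows that $Y_{t_0}=Y_{t_0+1}$, and every state of $Y_{t_0}$ starts an $R_0$-solution.

This proves the claim if $R_0=R$. If $R_0=\Z$, the paths of length $t_0$ in $\cC_\R$ are the solutions of a homogeneous integer linear system. Since $R$ is torsion-free, those with entries in $R$ are $R$-linear combinations of those with entries in $\Z$. The claim follows in this case as well.

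Write $\chi=\sum_{r\le d}\chi_rX^r$. The states $\sum_r\chi_rx_{t+r}$, for $0\le t\le t_0$, form an $R$-path in $\cC_\R$. Let $w$ be an $R$-solution with the same initial state. Define $\xi_t=x_t$ for $t<d$, and
$$\xi_{t+d}=w_t-\sum_{r<d}\chi_r\,\xi_{t+r}\qquad(t\ge0).$$
All entries lie in $R$. We have $\xi_d=x_d$, so the first $d$ consecutive pairs lie in $\cL_\R$. Each later pair is a linear combination of a pair $(w_t,w_{t+1})$ and of earlier pairs. By induction, $\xi$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (2) implies (1).

\medskip\noindent\emph{(3) implies (2).}
Put $w_t=\sum_\lambda p_\lambda(t)\lambda^t$. By (a), $f_i(w_t)$ is asymptotic to a positive multiple of $t^{d_i}\lambda_i^t$. After a shift and a positive scaling, we have $\pi w_0\in V_\R$, $\ell(w_0)=1$, and
$$f_i(w_t)\ge c\,(1+t)^{d_i}\lambda_i^t\qquad\text{for all $i$ and $t\ge0$,}$$
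with $c>0$. Each vector in a basis of $V_\R$ lies in $\bigoplus_\mu W_\mu(\Pi)$. Taking real parts, it equals $\pi v_0$ for a real solution $v$ with $|f_i(v_t)|\le C(1+t)^{d_i}\lambda_i^t$ for all $i$ and $t$. Adding small multiples of these solutions to $w$ keeps all guards positive at all times. Hence there is a neighbourhood $U$ of $\pi w_0$ in $V_\R$, every point of which is $\pi u_0$ for a real solution $u$ with all $f_i(u_t)>0$.

By Lemmas~\ref{lem:integral}(ii) and~\ref{lem:extend}, the initial state of any $R$-path of length $T$ with $\pi x_0\in V$ starts an $R$-solution. So (b) gives an $R$-solution $\xi$ with $\ell(\xi_0)=1$ and $\pi\xi_0\in V$. Moreover, every vector of $V$ is $\pi x_0$ for an $F$-path of length $T$, and a nonzero multiple of that path is an $R$-path. So there are $R$-solutions $\xi^j$ for which the $\pi\xi^j_0$ form a basis of $V$.

Since $R$ is dense, an $R$-linear combination $\zeta$ of the $\xi^j$ can have $\pi\zeta_0$ as close to $\pi w_0$ as we wish. Then $\ell(\zeta_0)$ is close to $1$, and
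$$\zeta'=\zeta+(1-\ell(\zeta_0))\,\xi$$
is an $R$-solution with $\ell(\zeta'_0)=1$ and $\pi\zeta'_0\in U$. Choose a real solution $u$ with $\pi u_0=\pi\zeta'_0$ and all guards positive. Choose $\varepsilon_t$ so that the guards are positive within distance $\varepsilon_t$ of $u_t$. Lemma~\ref{lem:approx} gives an $R$-execution.

\medskip\noindent\emph{(1) implies (3).}
Let $u$ be a weak $R$-execution. Let $V^u$ be the $F$-span of the $\pi u_t$, and let $d$ be its dimension. Then $1\le d\le n$, and $\pi u_0,\dots,\pi u_{d-1}$ is a basis. We need a profile that dominates all of $V^u$, including the components of negative and nonreal eigenvalues. To get one, we rotate each such component to a positive rate and apply Theorem~\ref{thm:regular} to all components at once.

Choose a basis $e_1,\dots,e_d$ of $V^u_\C$ in which $e_j$ is a generalized eigenvector for an eigenvalue $\mu_j$. Since $A$ is invertible, we can put $\omega_j=\mu_j/|\mu_j|$. The nonzero vectors $(A/\mu_j-1)^re_j$, for $r\ge0$, are linearly independent. Let $Z_j$ be their real span, and let $\kappa_j:Z_j\to\R$ be the coordinate of $e_j$. The map $A/\omega_j$ preserves $Z_j$, has $|\mu_j|$ as its only eigenvalue there, and multiplies $\kappa_j$ by $|\mu_j|$.

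Consider states $(x,y_1,\dots,y_d)\in\R^n\times(\C^n)^d$. They form a real vector space of dimension at most $N$. Impose the real linear recurrence
\begin{equation}\label{eq:big}
(x,x')\in\cL_\R,\qquad \pi x\in V^u_\R,\qquad (y_j,\omega_jy_j')\in\cL_\C,\qquad \pi y_j\in Z_j,
\end{equation}
and consider, for all $i$ and $j$, the real linear forms
\begin{equation}\label{eq:bigguards}
f_i(x)\pm\operatorname{Re}f_i(y_j),\qquad f_i(x)\pm\operatorname{Im}f_i(y_j),\qquad \kappa_j(\pi y_j).
\end{equation}
The last ones are extended linearly to the whole space.

We construct a solution of \eqref{eq:big} on which these forms are positive. Write $e_j=\sum_{r<d}c_{jr}\pi u_r$, and put
$$x_t=\sum_{r\ge0}\theta_ru_{t+r},\qquad y_{j,t}=\omega_j^{-t}\sum_{r<d}c_{jr}u_{t+r}.$$
Here $\theta_r=1+\max_j|c_{jr}|$ for $r<d$, and $\theta_r=2^{-r}/(1+\max_{s\le2r}\|u_s\|)$ for $r\ge d$, so the series converge. Since $\pi y_{j,t}=(A/\omega_j)^te_j$, the recurrence \eqref{eq:big} holds and $\kappa_j(\pi y_{j,t})=|\mu_j|^t>0$. The numbers $f_i(u_{t+r})$, for $r\ge0$, are nonnegative and not all zero. Hence $f_i(x_t)>|f_i(y_{j,t})|$.

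Theorem~\ref{thm:regular} now gives a regular solution $(w,\tilde y_1,\dots,\tilde y_d)$ of \eqref{eq:big}, of degree at most $N$, on which the forms \eqref{eq:bigguards} are eventually positive. In particular, $f_i(w_t)$ is eventually positive. Its leading term is a positive multiple of some $t^{d_i}\lambda_i^t$, and this defines the profile $\Pi$.

Let $q_j(t)|\mu_j|^t$ be the summand of $\tilde y_j$ with rate $|\mu_j|$. Then $q_j(t)\mu_j^t$ is a solution of $\cL$. The real and imaginary parts of $f_i(\tilde y_{j,t})$ are regular sequences bounded by $O(t^{d_i}\lambda_i^t)$, so each of their terms satisfies the same bound. Thus $q_j$ satisfies \eqref{eq:dominated}, and $\pi q_j(0)\in W_{\mu_j}(\Pi)$.

The sequence $\pi\tilde y_{j,t}=(A/\omega_j)^t\pi\tilde y_{j,0}$ has no rate other than $|\mu_j|$. So $\pi q_j(0)=\pi\tilde y_{j,0}$, and this vector of $Z_j$ has $\kappa_j>0$. It therefore generates the same $A$-stable subspace as $e_j$. Hence $e_j\in W_{\mu_j}(\Pi)$ for every $j$. With Lemma~\ref{lem:integral}(i), this gives $V^u\subset V(\Pi,R)$.

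The summands of $w$ now satisfy (a), and $u_0,\dots,u_T$ satisfies (b).
\end{proof}

\section{Running Example}\label{sec:example}

Consider the nondeterministic loop
$$x>0,\qquad 2y>1,\qquad x'+y'=v,\qquad v'=x+y-4v+2.$$
Its inequalities involve only the current state, so we can write it directly as a system on $(x,y,v,z)$. The equations are $x'+y'=v$, $v'=x+y-4v+2z$ and $z'=z$. The guards are $z$, $x$ and $2y-z$.

\medskip\noindent\textbf{Step 1: the deterministic quotient.}
The space $\cC$ is spanned by $(1,-1,0,0)$. On $E$ we use the coordinates $(u,v,z)$ with $u=x+y$. The eigenvalues of $A$ are $1$, $\beta=-2+\sqrt5$ and $\beta'=-2-\sqrt5$. Write $E_1,E_\beta,E_{\beta'}$ for the eigenlines.

\medskip\noindent\textbf{Step 2: a profile.}
The solutions $(0,\frac12,\frac12,1)$ and $(1,1,2\beta,0)\beta^t$ suggest the rates $1,\beta,\beta$, with all degrees zero. For this profile, $W_1=E_1$, $W_\beta=E_\beta$ and $W_{\beta'}=0$. No other profile can do better. Indeed, along any real run the positive sequence $u_t-\frac12$ is a combination of $\beta^t$ and $\beta'^{\,t}$, so it is a positive multiple of $\beta^t$.

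\medskip\noindent\textbf{Step 3: the ring.}
If $\sqrt5\notin F$, then $\beta$ and $\beta'$ are conjugate over $F$. So $V=E_1$, and condition (a) fails. If $\sqrt5\in F$, then $V=E_1\oplus E_\beta$ and (a) holds. Condition (b) then asks for a finite $R$-path on which
$$v=\beta u+\frac{3-\sqrt5}{2}.$$
This is impossible in $\Z[\sqrt5]$ and possible in $\Z[\phi]$, where $\phi=(1+\sqrt5)/2$.

The loop therefore terminates over $\Q$ and over $\Z[\sqrt5]$, but not over $\Z[\phi]$. A run over $\Z[\phi]$ is given by $u_t=(1+\beta^t)/2$ and $v_t=u_{t+1}$, with any $x_t\in\Z[\phi]$ in the shrinking interval $(0,\beta^t/2)$ and $y_t=u_t-x_t$.

\section{A Complete Procedure for Termination over a Ring}\label{sec:algo}

\begin{thm}\label{thm:decide}
Let $R\ne\Z$ be a finitely generated subring of $\R$. Termination over $R$ is decidable for linear-constraint loops with rational coefficients.
\end{thm}

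\begin{thm}\label{thm:conp}
Let $R\ne\Z$ be a number ring. Termination over $R$ is coNP-complete, both for loops with rational coefficients and for loops with coefficients in the fraction field of $R$.
\end{thm}

We first show how to compute $V(\Pi,R)$, and that small profiles suffice. Put $K=F\cap\Qb$.

\begin{lem}\label{lem:galois}
An eigenvalue $\mu$ of $A$ is integral over $R$ if and only if its minimal polynomial over $K$ has coefficients in $\Rb$. The space $V(\Pi,R)$ is defined over $K$, and over $\Qb$ it equals
\begin{equation}\label{eq:V}
\bigoplus_{\mu\text{ integral over }R}\ \ \bigcap_{\tau\in\operatorname{Gal}(\Qb/K)}\tau^{-1}\big(W_{\tau\mu}(\Pi)\big).
\end{equation}
Each space in the intersection is defined over $K(\mu)$ and depends on $\tau$ only through $\tau\mu$.
\end{lem}

\begin{proof}
The field $K$ is algebraically closed in $F$ and has characteristic zero, so $F$ and $\Qb$ are linearly disjoint over $K$. Thus every $\tau$ extends to an automorphism of $F\Qb$ fixing $F$. These automorphisms preserve integrality over $R$, which gives the first assertion.

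They also preserve every subspace defined over $F$, so $V(\Pi,R)$ is contained in the span of \eqref{eq:V}. Conversely, \eqref{eq:V} is stable under $A$ and under every $\tau$. So it is defined over $K$, and it meets the conditions that define $V(\Pi,R)$. The last assertion holds because $W_{\tau\mu}(\Pi)$ is defined over $K(\tau\mu)$.
\end{proof}

A real algebraic number is represented by an integer polynomial and an isolating interval.

\begin{lem}\label{lem:small}
If some profile satisfies (a) and (b), then so does a profile whose rates are algebraic numbers of size polynomial in the size of $\cS$. The polynomial depends only on $k$.
\end{lem}

\begin{proof}
The space $V(\Pi,R)$, and hence condition (b), depends on the rates only through their position relative to the moduli of the eigenvalues of $A$.

Suppose that a rate $\lambda$ is not an eigenvalue. Then $\pi p_\lambda(0)=0$ for any solution $p_\lambda(t)\lambda^t$, so $V$ plays no role in (a) at $\lambda$. By scaling, we may ask for the leading coefficients to be at least $1$. Condition (a) at $\lambda$ is then a system of linear equations and inequalities in the coefficients of $p_\lambda$. It has polynomial size, its entries are affine in $\lambda$ with coefficients in $k$, and it depends on the other rates only through their order. By Cramer's rule, its feasibility depends only on the signs of the minors of its augmented matrix.

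Let $\mathcal Z$ be the set of positive roots of the nonzero integer polynomials whose degree and coefficient length are at most $s$. For a suitable polynomial bound $s$, the set $\mathcal Z$ contains the positive roots of all those minors that are not identically zero; take their norms from $k$ to $\Q$. It also contains the moduli of the eigenvalues, since $|\mu|^2$ is an eigenvalue of $A\otimes A$. By the root bounds and root separation bounds \cite{BPR}, the elements of $\mathcal Z\cup\{0\}$ are at most $2^{s^{O(1)}}$ and differ by at least $2^{-s^{O(1)}}$.

Keep the rates that lie in $\mathcal Z$. Move each of the others, inside its component of $(0,\infty)\setminus\mathcal Z$, to a rational of polynomial size, preserving the order and the equalities among the rates. This preserves (a) and (b).
\end{proof}

The procedure is as follows.

\begin{quote}
\textbf{Termination$(P,R)$.} For each set $J$ of weak inequalities of $P$, and each profile $\Pi$ for $\cS_J$ within the bound of Lemma~\ref{lem:small}:
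\begin{enumerate}
\item Compute $\cS_J$, $\pi$, $A$ and $T$.
\item Factor the characteristic polynomial of $A$ over $K$, and compute $V(\Pi,R)$ by \eqref{eq:V}.
\item Test (a), by linear programming over the real algebraic numbers.
\item Test (b), a finite linear system with coefficients in $K$ and unknowns in $R$.
\end{enumerate}
Answer \textsc{nonterminating} if some pair $(J,\Pi)$ passes both tests, and \textsc{terminating} otherwise.
\end{quote}

For admissible $R\ne\Z$ the answer is correct, by Proposition~\ref{prop:normal}, Theorem~\ref{thm:main} and Lemma~\ref{lem:small}. Steps 1 and 3 are effective. Step 2 is effective as soon as membership in $\Rb\cap\Qb$ is decidable. Indeed, if $Ma$ is an algebraic integer for an integer $M\ge1$, then $a\in K$ if and only if $Ma\in\Rb$. So we can find the irreducible factors over $K$ by testing products of linear factors. We can then evaluate \eqref{eq:V} over the number field generated by $k$ and the coefficients of these factors.

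\begin{proof}[Proof of Theorem~\ref{thm:decide}]
Since $F$ is finitely generated, $K$ is a number field. The ring $\Rb\cap K$ lies between $O_K$ and $K$, so it is the ring of $S$-integers for some set $S$ of primes of $K$. The $O_K$-algebra $\Rb$ is finitely generated. By the Nullstellensatz it has an $O_K$-algebra homomorphism to $\Qb$, and this homomorphism fixes $\Rb\cap K$. Its image is a finitely generated ring of algebraic numbers, so $S$ is finite. Hence Step 2 is effective.

For Step 4, fix a presentation of $R$ as a quotient of a polynomial ring over $\Z$, and write a generator of $K$ as a quotient of two elements of $R$. After clearing denominators and adding unknown multiples of the defining relations, (b) becomes a linear system over that polynomial ring. Solvability of such systems is decidable \cite{Asc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
\emph{Nontermination is in NP.} Here $K=F$ is a fixed number field. Guess $J$ and a small profile. Step 1 takes polynomial time. So do factoring over $K$ \cite{Len} and comparing the rates with the moduli of the eigenvalues \cite{BPR}. For each irreducible factor $\psi$, we compute the intersection in \eqref{eq:V} by linear algebra over $K[X]/(\psi)$, which is isomorphic to $K(\mu)$ for every root $\mu$ of $\psi$. Expanding a basis of the intersection in powers of $X$ gives vectors over $K$ that span the corresponding part of $V$. No splitting field is needed, so Step 2 takes polynomial time.

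For each rate $\lambda$, a feasible instance of (a) has a solution of polynomial size over $K(\lambda)$, by Cramer's rule. We guess it and check it. Different rates are treated in separate fields.

It remains to carry out Step 4 in polynomial time. The ring $\Rb$ is the ring of $S$-integers of $K$ for a finite set $S$, and $c\Rb\subset R$ for some integer $c\ge1$. Since the class group is finite, some $\gamma\in O_K$ has exactly the primes of $S$ as its prime divisors. It is a unit of $\Rb$. Replacing it by a power, we have $\gamma\equiv1$ modulo $c\Rb$, and so $\gamma^{\pm1}\in R$. Therefore $R=\mathcal O[1/\gamma]$, where $\mathcal O$ is the order $R\cap O_K$. These data do not depend on the loop.

The values of $\ell(x_0)$ on the $\mathcal O$-paths of length $T$ with $\pi x_0\in V$ form an ideal $\mathfrak a$ of $\mathcal O$. A Hermite normal form computation finds it in polynomial time \cite{Sch}. Condition (b) says that $\mathfrak a$ contains a power of $\gamma$. This holds if and only if $\mathfrak a\ne0$ and $\gamma^j\in\mathfrak a$ for $j=\lceil\log_2[\mathcal O:\mathfrak a]\rceil$, which we can check in polynomial time.

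\medskip\noindent\emph{Nontermination is NP-hard.} We give one reduction that works for all subrings of $\R$. Take a 3-CNF formula in $r$ variables. Put $w_j=3^j$ and $M_j=w_1+\dots+w_j$, so that $w_j-2M_{j-1}=3$. The loop has variables $h,b_1,\dots,b_r,y_1,\dots,y_r$. We use the abbreviations
$$s_j=\sum_{i\le j}w_ib_i,\qquad s=s_r,\qquad q=\sum_j(2w_jy_j+w_j^2b_j).$$
The constraints are
$$h\ge1,\quad 0\le b_j\le h,\quad y_j\ge0,\quad y_j\ge s_{j-1}-M_{j-1}(h-b_j),\quad h'=h+s,\quad s'\ge s+q.$$
In addition, for each clause, the sum of its literals is at least $h$, where a literal is read as $b_j$ or $h-b_j$.

Given a satisfying assignment $b\in\{0,1\}^r$, put $h=1$ and $y_j=b_js_{j-1}$. Then $q=s^2$, and multiplying this state by $(1+s)^t$ gives an integer run.

Now suppose that the formula is unsatisfiable. Divide a state of a real run by $h$. Combining the two lower bounds on $y_j$ with weights $1-b_j$ and $b_j$ gives $y_j\ge b_js_{j-1}-M_{j-1}b_j(1-b_j)$. Since $s^2=\sum_j(2w_jb_js_{j-1}+w_j^2b_j^2)$, we obtain
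$$q-s^2\ \ge\ 3\sum_jw_jb_j(1-b_j).$$
The set of $b\in[0,1]^r$ that satisfy the clause constraints is compact and contains no Boolean vector. So the right side is at least a constant $\delta>0$. Along the run, the ratio $\rho=s/h$ stays in $[0,M_r]$ and satisfies
$$\rho'\ \ge\ \frac{\rho+\rho^2+\delta}{1+\rho}\ \ge\ \rho+\frac{\delta}{1+M_r}.$$
This is impossible, so the loop terminates over $\R$, and hence over $R$.
\end{proof}

\section{Variables over Integrally Closed Rings}\label{sec:domains}

We now allow rings that are not finitely generated. In this section all loops have rational coefficients.

\begin{thm}\label{thm:degree}
Let $R\ne\Z$ be a completely integrally closed subring of $\R$. Termination over $R$ is Turing equivalent to deciding whether a given real algebraic number lies in $R$. Two such rings have the same terminating loops if and only if they contain the same algebraic numbers.
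\end{thm}

\begin{proof}
Here $g=1$ and $\Rb=R$. So Steps 1--3 are effective, given an oracle for $R\cap\Qb$. In Step 4, the coefficients lie in a number field $K'\subset F$, and $O_{K'}\subset R$. Compute the ideal $\mathfrak a$ of values of $\ell(x_0)$ on the $O_{K'}$-paths of length $T$ with $\pi x_0\in V$. The ring $R$ is torsion-free, hence flat, over the Dedekind domain $O_{K'}$. So the values on $R$-paths form the ideal $\mathfrak aR$. Thus (b) holds if and only if $\mathfrak a\ne0$ and $\mathfrak a^{-1}\subset R$, which the oracle decides. The same oracle procedure works for every such $R$. In particular, $R\cap\Qb$ determines the terminating loops.

For the converse, given a real algebraic $\alpha$, we construct a loop that does not depend on $R$ and has an $R$-run if and only if $\alpha\in R$. Choose a rational $a/b<\alpha$, with $b>0$, that is closer to $\alpha$ than to any other conjugate $\alpha'$ over $\Q$. For a large integer $M$, the monic polynomial $h(X)=X^2+M(bX-a)$ satisfies $0<h(\alpha)<|h(\alpha')|$ for all those $\alpha'$. Put $\beta=h(\alpha)$. Then $\Q(\beta)=\Q(\alpha)$, and $\alpha$ is integral over $\Z[\beta]$. Hence $\alpha\in R$ if and only if $\beta\in R$.

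Choose a rational $\rho>\beta$ below the moduli of the other conjugates of $\beta$. The loop stores consecutive terms of a sequence $u_t$. It imposes the recurrence given by the minimal polynomial of $\beta$, together with $u_t>0$ and $u_{t+1}\le\rho u_t$. These inequalities force $u_t=O(\rho^t)$, so the real runs are exactly the sequences $c\beta^t$ with $c>0$. One of them lies in $R$ if and only if $\beta\in R^*=R$.
\end{proof}

For instance, termination is decidable over the ring of all real algebraic integers, over the totally real algebraic integers, over each localization $\Z_{(p)}$, and over each real number field.

The loops in the last proof also show that no fixed number field detects all real nontermination. A field that depends on the loop does, and it has the same description as in \cite[Theorem 6.1]{RMM}.

\begin{thm}\label{thm:test}
Given a loop $P$, let $L$ be the real number field generated by the positive eigenvalues of the maps $A$ of the systems $\cS_J$. One can compute an integer $M\ge2$ such that $P$ terminates over $\R$ if and only if it terminates over $O_L[1/M]$.
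\end{thm}

\begin{proof}
Run the procedure over $\R$. If $P$ terminates, take $M=2$. Otherwise we obtain $J$, $\Pi$ and solutions $p_\lambda(t)\lambda^t$ as in (a). Choose $M\ge2$ so that $R=O_L[1/M]$ contains the positive eigenvalues of $A$. For each of these eigenvalues $\lambda$, the space $W_\lambda(\Pi)$ is defined over $L$ and is $A$-stable, so it lies in $V(\Pi,R)_\C$. For a rate $\lambda$, the vector $\pi p_\lambda(0)$ lies in $W_\lambda(\Pi)$ if $\lambda$ is an eigenvalue, and is zero otherwise. Hence (a) holds over $R$.

The guard $\ell$ is constant along solutions, so its rate is $1$ and $\ell(p_1(0))>0$. The space $W_1(\Pi)$ is defined over $\Q$, so it contains a rational vector with $\ell=1$. This vector is $\pi x_0$ for a rational path of length $n+t_0$. Multiplying $M$ by the denominators of this path makes (b) hold as well.
\end{proof}

The inversion of $M$ cannot be dropped, as the loop $x>0\wedge 2x'=x$ shows. It is absent from \cite{RMM} because the programs there are homogeneous and only their initial value is restricted to the ring.

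\section{Discussion}\label{sec:discussion}

For deterministic loops, termination was decided over $\R$ by Tiwari \cite{Tiw}, over $\Q$ by Braverman \cite{Bra}, and over $\Z$ by Hosseini, Ouaknine and Worrell \cite{HOW}. Passing to the largest rational subspace of a real one is Braverman's idea, and \eqref{eq:V} is a version of it for a general ring. The formulation through generalized eigenspaces, and the use of number fields and their integers as domains, come from \cite{RMM}. Its authors expected that a finer analysis of the domain would involve Galois theory. Lemma~\ref{lem:galois} bears this out.

The closest results are the recent ones on constraint loops. Karimov, Ouaknine and Worrell \cite{KOW} decide real termination by means of regular runs. Zhao, Zhao and Gan \cite{ZZG} prove coNP-completeness over $\R$ and $\Q$ for weak inequalities, and report that Wang and Tan obtained the upper bounds independently. The paper \cite{Ari} studies the arithmetic of infinite runs, and includes a loop that runs forever over a real subfield exactly when the field contains $\sqrt{17}$. Undecidability over $\Z$ is proved in \cite{ZZG} and by Karimov \cite{Kar}. We claim none of these results, nor the idea of regular runs. To our knowledge, no decision procedure for general constraint loops was known over any subring of $\R$ that is not a field.

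Over such a ring, every step of a run imposes divisibility conditions, while the room left by the inequalities may shrink to zero. Lemmas~\ref{lem:approx} and~\ref{lem:extend} show that these two kinds of conditions interact only through the finite-dimensional space $E$. Density is used twice, in Lemma~\ref{lem:approx} and in the choice of $\zeta$ in the proof of Theorem~\ref{thm:main}. These are the only steps of the characterization that fail for $\Z$.

Several tools are borrowed. The splitting into controllable and autonomous parts is classical in systems theory \cite{Wil}. The duality in Lemma~\ref{lem:eigen} is in the spirit of the local positivity criteria of Einsiedler, Mouat and Tuncel \cite{EMT}. The encoding of Boolean variables by one square, in the hardness proof, follows Pardalos and Vavasis \cite{PV} and Matsui \cite{Mts}.

The results have limits. The procedure depends on the fixed ring $R$. For rings with transcendental elements we treat only rational coefficients, and we give no upper bound on the complexity. We have not implemented the procedure. All variables must range over the same ring, and some restriction of this kind is necessary: equating a variable over $\Z[1/2]$ with one over $\Z[1/3]$ makes both of them integers, which brings back undecidability.

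\section{Conclusions}\label{sec:conclusion}

For linear-constraint loops with rational coefficients, termination is decidable over every finitely generated subring of $\R$ except $\Z$. Over the number rings other than $\Z$ it has the same complexity as over $\Q$ and $\R$. The ring enters the characterization in three ways: it determines which eigenvalues are conjugate, which are integral, and whether one finite linear system can be solved.

A natural next case is that of loops whose variables range over several number rings. Termination is undecidable when these rings intersect in $\Z$. We do not know whether it is decidable whenever their intersection is larger.

\end{document}
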